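# COMPLEX ZEROS AND THE CRITICAL DIMENSION IN LOSS ESTIMATION

Claude

*Autonomous unpublished manuscript*

We study the posterior expected loss as an estimator of the quadratic loss incurred in estimating a normal mean. When the posterior variance is bounded, we prove that admissibility passes from the posterior mean to its posterior expected loss, as it did in the examples of Lele. Without that bound the implication fails in every dimension. Our main result concerns the loss of the maximum likelihood estimator and spherically symmetric priors with marginal density of order $\|x\|^{D-p}$, $2<D\le 4$. Here Stein's differential inequality has no nonzero solution, but admissibility depends on the complex zeros of the marginal. If the prior dominates a multiple of the marginal, a zero-free region of height $b\sqrt{\log r}$ with $b>(D-2)/(2\sqrt D)$ gives admissibility. Closely spaced nondegenerate zeros with a smaller $b$ give inadmissibility, under a growth condition that can be dropped at the price of a factor $\sqrt2$. In particular, the prior $1+\varepsilon\cos\|\theta\|$, $0<\varepsilon<1$, has critical dimension two instead of four.

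*Key words and phrases.* Admissibility, loss estimator, Blyth's method, differential inequality, zeros of entire functions.

## 1. Introduction

Let $X\sim N_p(\theta,I)$ and let $\varphi$ be the standard normal density. A fixed point estimator $\delta$ incurs the unobserved loss $L=\|\delta(X)-\theta\|^2$. A loss estimator $\gamma(X)$ is judged by the risk $E_\theta(\gamma(X)-L)^2$, and its admissibility refers to this risk.

By a prior we mean a nonzero measure $G$ whose marginal $m=\varphi*G$ is finite everywhere. Write $E^x$ for posterior expectation. The posterior mean and the posterior expected loss are
$$\delta_G(x)=x+\nabla m(x)/m(x),\qquad \gamma_G(x)=E^xL .$$
For $\delta=\delta_G$, the estimator $\gamma_G$ is the total posterior variance. For $\delta(X)=X$, it is $p+\Delta m/m$.

Johnstone (1988) showed that for $\delta(X)=X$ and the flat prior, $\gamma_G\equiv p$ is admissible exactly when $p\le4$. Lele (1993), adapting Brown and Hwang (1982), proved admissibility of the posterior variance under a growth condition and a flatness condition on the prior. She observed that in her examples a prior with an admissible point estimator also had an admissible loss estimator. Her work raises two questions. Is that observation a general fact? And is four the critical dimension for all priors of about the size of the flat one, as two is for point estimation by the theorem of Brown (1971)?

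Section 2 answers the first question. The observation holds whenever the posterior variance is bounded, with no smoothness or symmetry of the prior, and it is false in general.

Section 3 answers the second question in the negative and identifies the cause. Take $\delta(X)=X$ and the prior densities
$$1+\varepsilon\exp\Big\{-b\sqrt{\log(2+\|\theta\|)}\Big\}\cos\|\theta\|,\qquad 0<\varepsilon<1,\quad b\ge0. \tag{1.1}$$
All are within $\varepsilon$ of the flat prior. The largest dimension in which $\gamma_G$ is admissible turns out to be
$$2\ \text{ if } b<\frac1{2\sqrt3},\qquad 3\ \text{ if } \frac1{2\sqrt3}<b<\frac12,\qquad 4\ \text{ if } b>\frac12 .$$
This follows from Theorem 3.1, which, for spherically symmetric priors with marginals of power order, relates admissibility to the distance from the real axis to the complex zeros of $m$.

The usual route to inadmissibility of a loss estimator is to solve a differential inequality obtained from the identity of Stein (1981). See Johnstone (1988), Fourdrinier and Strawderman (2003), Matsuda and Strawderman (2019), Matsuda (2022) and the survey of Fourdrinier and Wells (2012). Blanchard and Fourdrinier (1999) studied the dimensions in which such inequalities can be solved, and Brown (1979, 1988) developed them as a general guide to admissibility. The priors (1.1) show that in loss estimation this guide can give the wrong dimension, even for a bounded, analytic, generalized Bayes estimator.

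Throughout, $\langle x\rangle=1+\|x\|$, the letters $c,C$ denote positive constants, and $\asymp$ means that a ratio is bounded above and below by such constants.

## 2. Inheritance from the point estimator

We begin with the criteria of Blyth (1951) and Stein (1955), in a form covering both point and loss estimation. Let $\xi(x,\theta)$ be the error of the estimator under study, that is, $\theta-\delta_G(x)$ or $L-\gamma_G(x)$. Assume that $\xi$ has polynomial growth, as it will in every application. Subtracting $2w(X)$ from the estimator changes its risk by $4Q_\theta(w)$, where
$$Q_\theta(w)=E_\theta\big[\|w\|^2+w\cdot\xi\big]\in(-\infty,\infty].$$
For a second prior $F$ with marginal $u$, let $\bar\xi_F(x)$ be the posterior mean of $\xi$ under $F$, and put
$$J(F)=\int\|\bar\xi_F\|^2\,u\,dx .$$

**LEMMA 2.1.** (a) *If $Q_\theta(w)\le0$ for all $\theta$ and $\int E_\theta\|\xi\|^2F(d\theta)<\infty$, then*
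$$\int\|w\|^2u\,dx\le-\int w\cdot\bar\xi_F\,u\,dx\le J(F). \tag{2.1}$$
*Hence the estimator is admissible if there are such priors $F_n$ with $J(F_n)\to0$ and $\liminf u_n>0$ a.e.*

(b) *If the estimator is admissible, there are finitely supported priors $F_n$ with $u_n(0)=1$ and $J(F_n)\to0$.*

PROOF. (a) We have $E_\theta\|w\|^2\le E_\theta\|\xi\|^2$, so Fubini's theorem applies to $\int Q_\theta(w)F(d\theta)\le0$. This and the Cauchy–Schwarz inequality give (2.1). Fatou's lemma gives the last assertion.

(b) Fix $\varepsilon>0$. On $L^2(\varphi)$ each $Q_\theta$ is convex and lower semicontinuous, and $\{Q_0\le-\varepsilon\}$ is weakly compact. By admissibility this set is disjoint from $\bigcap_\theta\{Q_\theta\le0\}$, hence from a finite intersection $\bigcap_{j=1}^k\{Q_{\theta_j}\le0\}$. Put $\theta_0=0$. Separation in $\mathbb R^{k+1}$ gives $a_j\ge0$, not all zero, such that
$$a_0\varepsilon+\sum_{j=0}^k a_jQ_{\theta_j}(w)\ge0$$
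for every $w$ of polynomial growth. Let $F$ put mass $a_j$ at $\theta_j$ and take $w=-\bar\xi_F/2$. Then $J(F)\le4a_0\varepsilon\le4\varepsilon u(0)/\varphi(0)$. Now divide $F$ by $u(0)$. □

### 2.1. Bounded posterior variance

**THEOREM 2.1.** *Suppose that $\sup_xE^x\|\theta-\delta_G(x)\|^2<\infty$ and that $\delta_G$ is admissible. Then $\gamma_G$ is admissible for the loss of every $\delta$ satisfying*
$$\|\delta(x)-x\|\le C\,(1+\|\delta_G(x)-x\|),$$
*in particular for $\delta=\delta_G$ and for $\delta(X)=X$.*

The variance bound holds for every log-concave prior, and whenever $\delta_G(x)-x$ is bounded. The proof smooths a Blyth sequence, as in Brown (1971), and uses a bound for priors $h^2G$ in the spirit of Eaton (1992).

PROOF. Put $\beta=\nabla\log m$ and $z=x-\theta$. The Jacobian of $\beta$ is the posterior covariance minus $I$, so $\beta$ is Lipschitz. The posterior cumulant generating function has bounded Hessian, so the fourth central moments are bounded. Since $E^xz=-\beta(x)$, we obtain for $\xi=L-\gamma_G$
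$$\xi^2+E^x\xi^2\le C\big(1+\|z\|^4+\|\beta(\theta)\|^4\big),\qquad E^x\|\beta(\theta)\|^4\le C\big(1+\|\beta(x)\|^4\big). \tag{2.2}$$
Integration by parts gives $E_\theta\|z\|^2f^2\le2pE_\theta f^2+4E_\theta\|\nabla f\|^2$. Applying this also to $z_if$ and $\partial_if$ gives
$$E_\theta\|z\|^4f^2\le C\,E_\theta\big[f^2+\|\nabla f\|^2+\|\nabla^2f\|^2\big]. \tag{2.3}$$

Let $\|\cdot\|_m$ be the norm of $L^2(m\,dx)$ and let $\mathcal B=\Delta+\beta\cdot\nabla$. Because $m$ is smooth and positive, $\mathcal B$ is essentially self-adjoint on $C_c^\infty$ [Bakry, Gentil and Ledoux (2014), Section 3.2]. Thus the domain of its closure consists of all $f\in L^2(m)$ with $\mathcal Bf\in L^2(m)$. For $f\in C_c^\infty$, Bochner's identity reads
$$\|\nabla^2f\|_m^2=\|\mathcal Bf\|_m^2+\int \nabla f^T(\nabla\beta)\nabla f\,m\,dx.$$
Integrate (2.3) against $G$ and use $\|\beta(x)\|^4\le E^x\|z\|^4$. It follows that, on the whole domain,
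$$\|\nabla^2f\|_m\le C(\|\mathcal Bf\|_m+\|\nabla f\|_m),\qquad \int\|\beta\|^4f^2m\,dx\le C(\|f\|_m^2+\|\mathcal Bf\|_m^2). \tag{2.4}$$

Apply Lemma 2.1(b) to $\delta_G$ and put $f_n=(u_n/m)^{1/2}\in L^2(m)$. Then $4\|\nabla f_n\|_m^2=J(F_n)\to0$. The convex function $u_n(x)e^{\|x\|^2/2}$ is at least 1 on a half-space through the origin. So the mean of $f_n$ over the unit ball is bounded below, and we rescale to make it 1. We still have $\varepsilon_n=\|\nabla f_n\|_m\to0$, and $f_n\to1$ in $L^2_{\rm loc}$ by Poincaré's inequality.

Let $v=v_n=(I-\mathcal B)^{-1}f_n$. By the spectral theorem, $\|\nabla v\|_m\le\varepsilon_n$ and $\|\mathcal Bv\|_m=\|v-f_n\|_m\le\varepsilon_n$. Moreover
$$\mathcal B\,\partial_iv=\partial_i(v-f_n)-\partial_i\beta\cdot\nabla v$$
has norm at most $C\varepsilon_n$. Applying (2.4) to $v$ and to $\partial_iv$ gives
$$\int\big[(1+\|\beta\|^4)\|\nabla v\|^2+\|\nabla^2v\|^2\big]m\,dx\le C\varepsilon_n^2. \tag{2.5}$$
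Put $h(\theta)=E_\theta v$ and $d\mu=\varphi(x-\theta)\,dx\,G(d\theta)$. Combine the Gaussian Poincaré inequality $E_\theta(v-h)^2\le E_\theta\|\nabla v\|^2$ with (2.2), (2.3) and (2.5). The result is
$$\int(h-v)^2\big(1+\xi^2+E^x\xi^2\big)\,d\mu\le C\varepsilon_n^2. \tag{2.6}$$

Consider the prior $h^2G$. Under it $\gamma_G$ has finite integrated risk, by (2.2), (2.4) and (2.6). Let $\bar h=E^xh$. Since $E^x\xi=0$,
$$\big(E^x[h^2\xi]\big)^2=\big(E^x[(h-\bar h)(h+\bar h)\xi]\big)^2\le4E^x[h^2]\;E^x[(h-\bar h)^2\xi^2].$$
Also $(h-\bar h)^2\le2(h-v)^2+2E^x(h-v)^2$. Hence $J(h^2G)\le C\varepsilon_n^2$ by (2.6). Finally, (2.6) shows that $(E^xh^2)^{1/2}\to1$ in $L^2_{\rm loc}$, so the marginals $mE^xh^2$ converge to $m$ a.e. along a subsequence. Lemma 2.1(a) applies. □

### 2.2. Unbounded posterior variance

**THEOREM 2.2.** *In every dimension there is a prior whose posterior mean is admissible and whose posterior variance is inadmissible for the loss of the posterior mean. Both estimators have finite risk.*

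PROOF. First let $p=1$. For $k\ge k_0$, with $k_0$ large, put mass $a_k=k^{-3/2}e^{k^2/2}$ at $\theta_k=k^2$. Write
$$f_k(x)=a_k\varphi(x-\theta_k),\qquad d_k=2k+1,\qquad x_k=k(k+1).$$
Then
$$f_{k+1}(x)/f_k(x)=\big(k/(k+1)\big)^{3/2}e^{d_k(x-x_k)}. \tag{2.7}$$
So for $x\in[\theta_k,\theta_{k+1}]$, the atoms other than $\theta_k,\theta_{k+1}$ contribute $O(e^{-k^2})$ to the posterior mean and variance. Both estimators have polynomial growth.

*The posterior mean.* Let $F_n$ consist of the atoms with $k\le n$. Let $\delta_-$ and $\delta_+$ be the posterior means under $F_n$ and $G-F_n$. Then
$$(\delta_--\delta_G)^2u_n\le(\delta_+-\delta_-)^2\min(u_n,m-u_n).$$
By (2.7), $u_n\le2f_n$ for $x\ge x_n$, and $m-u_n\le2f_{n+1}$ for $x\le x_n$. Also $|\delta_+-\delta_-|\le C(n+|x-x_n|)$. Therefore
$$J(F_n)\le Cn^{-3/2}\int_0^\infty(n+s)^2e^{-ns}ds\le Cn^{-1/2},$$
and $\delta_G$ is admissible by Lemma 2.1(a).

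*The posterior variance.* Put $I_k=[x_k+6/d_k,\;x_k+7/d_k]$ and $I_k'=[\theta_k-1,\theta_k+1]$. On $I_k$ the posterior probability $\rho$ of $\theta_k$ is at most $1/400$, and up to $O(e^{-k^2})$,
$$\delta_G=\theta_{k+1}-\rho d_k,\qquad \gamma_G=\rho(1-\rho)d_k^2 .$$
On $I_k'$, both $\delta_G-\theta_k$ and $\gamma_G$ are $O(e^{-k^2})$. The integrals of $f_k$ and $f_{k+1}$ over $I_k$ are of order $k^{-5/2}$. Using $E^x\xi=0$ for the second relation, we get
$$B_k:=\int_{I_k}\xi(x,\theta_k)f_k\,dx\asymp k^{-1/2},\qquad \int_{I_k}\xi(x,\theta_{k+1})f_{k+1}\,dx=-B_k+O(e^{-k^2}). \tag{2.8}$$
For $0<\varepsilon\le1$ define
$$w=-\varepsilon\sum_{k\ge k_0}\Big(\frac{1-k^{-1/2}}{B_k}\,1_{I_k}+e^{-0.3k^2}\,1_{I'_k}\Big).$$
Then $Q_\theta(w)=E_\theta[\,|w|(|w|-\xi)\,]$. The integrand is nonpositive on $I_j$ unless $|\theta-\theta_{j+1}|\le j/9$, and on $I_j'$ unless $|\theta-\theta_j|\le j^{-3}$. It therefore suffices to consider $\theta=\theta_k+t$ with $|t|\le k/9$. For such $\theta$, only $I_{k-1}$ and $I_k'$ can contribute positively.

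If $|t|\ge k^{-3}$, the contribution of $I_k'$ is at most
$$-c\varepsilon e^{-0.3k^2}t^2\varphi(|t|+1)\le-\varepsilon e^{-0.31k^2}.$$
The interval $I_{k-1}$ is at distance at least $8k/9-1$ from $\theta$, and contributes at most $\varepsilon e^{-0.39k^2}$. So $Q_\theta(w)<0$.

If $|t|\le k^{-3}$, then $I_k'$ contributes at most $C\varepsilon e^{-0.6k^2}$. On $I_{k-1}\cup I_k$, replacing $\theta$ by $\theta_k$ changes the density by a factor $1+O(k^{-2})$ and changes $\xi$ by $O(k^{-2})$. By (2.8),
$$a_kQ_\theta(w)\le\varepsilon\big[k^{-1/2}-(k-1)^{-1/2}+C\varepsilon k^{-3/2}+Ck^{-2}\big].$$
This is negative when $\varepsilon$ is small and $k_0$ is large. For $k=k_0$ the interval $I_{k-1}$ is absent, which only lowers the left side. Thus $\gamma_G$ is inadmissible.

For $p>1$, put the same prior on the first coordinate axis. The values $J(F_n)$ are unchanged. The risk difference $Q_\theta(w)$ acquires the term $(\theta_2^2+\dots+\theta_p^2)E_\theta w\le0$, where the subscripts now denote coordinates. □

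## 3. Role of the complex zeros

From now on $\delta(X)=X$, the prior $G$ is spherically symmetric, and
$$m(x)\asymp\langle x\rangle^{D-p} \tag{3.1}$$
for some real $D$. Thus $D$ is an effective dimension, equal to $p$ for prior densities bounded above and below.

Every marginal $u$ extends to an entire function on $\mathbb C^p$, with
$$|u(x+iy)|\le e^{\|y\|^2/2}u(x). \tag{3.2}$$
By (3.1) and Cauchy's estimates, $\nabla m/m$ and $\nabla^2m/m$ are bounded on $\mathbb R^p$. In particular $V=\gamma_G-p=\Delta m/m$ is bounded, and so is the risk of $\gamma_G$. We identify a radial function with its restriction to the first axis. Then $m(z)$ is an even entire function of one variable, and $\Delta m=m''+(p-1)m'/z$.

If a prior $F$ has marginal $u=hm$, then
$$\bar\xi_F\,u=\Delta u-Vu=m\,\mathcal Ah,\qquad \mathcal Ah:=m^{-2}\operatorname{div}(m^2\nabla h). \tag{3.3}$$
For sufficiently regular $w$, Stein's identity gives $Q_\theta(w)=E_\theta[\Delta w-Vw+w^2]$. The differential inequality of the problem is therefore
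$$\Delta w-Vw+w^2\le0. \tag{3.4}$$

**PROPOSITION 3.1.** (a) *The posterior mean is admissible if and only if $D\le2$, and in that case $\gamma_G$ is admissible.*

(b) *Inequality (3.4) has a nonzero distributional solution in $L^2_{\rm loc}$ if and only if $D>4$, and in that case $\gamma_G$ is inadmissible.*

PROOF. (a) For a spherically symmetric prior with $\nabla m/m$ bounded, Brown (1971) shows that $\delta_G$ is admissible if and only if $\int_1^\infty r^{1-p}m^{-1}dr=\infty$. Now apply Theorem 2.1.

(b) If $D>4$, choose $0<\eta<D-4$ with $\eta\ne p-D-2$. Put $\sigma=\langle r\rangle^{-4-\eta}$ and
$$\psi'(r)=-r^{1-p}m^{-2}\int_0^rs^{p-1}m\sigma\,ds .$$
A suitable constant of integration gives $|m\psi|\le C\langle r\rangle^{-2-\eta}$. Since $m\mathcal A\psi=-\sigma$, the function $w=\varepsilon m\psi$ satisfies (3.4) strictly for small $\varepsilon$. It is $C^2$ with derivatives of polynomial growth, so $Q_\theta(w)<0$ for all $\theta$.

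If $D\le4$, we use the test function method [cf. Mitidieri and Pohozaev (2001)]. Let $S(r)$ be the multiple of $\int_R^rs^{1-p}m^{-2}ds$ with $S(2R)=1$. Let $h=\chi(S)^4$, where $\chi$ is smooth and decreases from 1 on $(-\infty,0]$ to 0 on $[1,\infty)$. Since $\mathcal AS=0$, we have $|\mathcal Ah|\le CR^{-2}h^{1/2}$, and $\mathcal Ah$ vanishes outside $R\le r\le 2R$. Testing (3.4) against $hm$ gives
$$\int w^2hm\,dx\le CR^{D/2-2}\Big(\int_{\|x\|\ge R}w^2hm\,dx\Big)^{1/2}.$$
Letting $R\to\infty$ shows first that $w\in L^2(m)$, and then that $w=0$. □

There remains the range $2<D\le4$, where the differential inequality points to admissibility. Put
$$b_D=\frac{D-2}{2\sqrt D},\qquad \Omega_b=\big\{t+iy:\ t\ge2,\ |y|\le b\sqrt{\log t}\big\}.$$
We say that *the zeros fill* $\Omega_b$ if for every large real $t$ there is a $\zeta\in\Omega_b$ with
$$m(\zeta)=0,\qquad |\zeta-t|\le t^{o(1)},\qquad |m'(\zeta)|\le t^{o(1)}|\Delta m(\zeta)|. \tag{3.5}$$
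The last condition is automatic at a multiple zero. At a simple zero it says that $\gamma_G$ has a pole whose residue is not polynomially small.

**THEOREM 3.1.** *Let $G$ be spherically symmetric and satisfy (3.1) with $2<D\le4$. Consider $\gamma_G$ as an estimator of $\|X-\theta\|^2$.*

(a) *Suppose that $G(d\theta)\ge c\,m(\theta)\,d\theta$ and that $m$ has only finitely many zeros in $\Omega_b$ for some $b>b_D$. Then $\gamma_G$ is admissible.*

(b) *Suppose that the zeros fill $\Omega_b$. If $b<b_D/\sqrt2$, then $\gamma_G$ is inadmissible. The same conclusion holds for every $b<b_D$ provided that*
$$|m(t+iy)|\le t^{o(1)}m(t)\quad\text{uniformly on }\Omega_3\text{ as }t\to\infty. \tag{3.6}$$

Two applications precede the proof.

(i) When the marginal keeps oscillating, admissibility of the loss estimator is equivalent to that of the point estimator. The hypothesis involves only real arguments.

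**COROLLARY 3.1.** *Let $G$ be spherically symmetric and satisfy (3.1). Suppose there are $\ell,c>0$ such that $\max_{[t,t+\ell]}|m'/m|\ge c$ for all large $t$. Then $\gamma_G$ is admissible for $\|X-\theta\|^2$ if and only if $D\le2$, that is, if and only if $\delta_G$ is admissible.*

PROOF. By Proposition 3.1 and Theorem 3.1(b), it suffices to obtain the bounds in (3.5) with a constant in place of $t^{o(1)}$. If no constant works, choose $t_j\to\infty$ such that the constant $j$ fails at $t_j$. By (3.1) and (3.2), a subsequence of $f_j(z)=m(t_j+z)/m(t_j)$ converges locally uniformly to an entire function $f$ of finite order. This function is nonconstant, and is bounded above and below by positive constants on $\mathbb R$.

Suppose $f''/f$ were entire. By the lemma on the logarithmic derivative [Hayman (1964)], its Nevanlinna characteristic would be $O(\log r)$, so it would be a polynomial. Being bounded on $\mathbb R$, it would be constant, and the bounds on $f$ would make $f$ constant. Hence $f$ has a zero $z_0$ that is either multiple, or simple with $f''(z_0)\ne0$.

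In the simple case, $f_j$ has zeros tending to $z_0$ at which $f_j''/f_j'$ is bounded away from zero. If $z_0$ has order $n\ge2$, then $f_j$ has $n$ zeros $z_1,\dots,z_n$ tending to $z_0$. Either two of them coincide, or
$$\frac{f_j''(z_i)}{f_j'(z_i)}=\sum_{l\ne i}\frac2{z_i-z_l}+O(1),\qquad\text{whence}\qquad \sum_i(z_i-z_0)\frac{f_j''(z_i)}{f_j'(z_i)}\to n(n-1).$$
In the latter event the largest of these ratios tends to infinity in modulus. Since $\Delta m=m''+(p-1)m'/z$, every case contradicts the choice of $t_j$. □

(ii) When the oscillation dies out slowly, the two parts of the theorem meet. In particular, the constant $b_D$ cannot be improved in either part.

**COROLLARY 3.2.** *Let $2<D\le4$ and let the prior density be $\langle\theta\rangle^{D-p}$ times (1.1). Then $\gamma_G$ is admissible for $\|X-\theta\|^2$ if $b>b_D$, and inadmissible if $0\le b<b_D$.*

PROOF. Condition (3.1) and the lower bound on $G$ are clear. Put $\alpha(t)=\varepsilon\exp\{-b\sqrt{\log(2+t)}\}$, and let $z=t+iy\in\Omega_B$ for any fixed $B$.

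In the integral defining $m(z)$, restrict $\theta$ to the cube of half-side $t^{1/8}$ about $(t,0,\dots,0)$, and shift the first variable by $iy$. Both errors are smaller than every power of $t^{-1}$. We are left with the integral against $\varphi(v)\,dv$ of the prior density at the complex radius
$$\big((z+v_1)^2+v_2^2+\dots+v_p^2\big)^{1/2}=z+v_1+O(t^{-3/4}).$$
Since $e^{|y|}=t^{o(1)}$, it follows that
$$m(z)=t^{D-p}\big[1+e^{-1/2}\alpha(t)\cos z+O(t^{-1/2})\big]. \tag{3.7}$$

For $b=0$, Corollary 3.1 applies. For $b>0$, formula (3.7) gives (3.6), and shows that $\Omega_{b'}$ contains finitely many zeros when $b'<b$. Next let $t_j=(2j+1)\pi$ and $z_j=t_j+i\log(2e^{1/2}/\alpha(t_j))$. Then
$$t_j^{p-D}m(z_j+\zeta)\to1-e^{-i\zeta}$$
locally uniformly. By Hurwitz's theorem there are zeros at $z_j+o(1)$, and $|m'/\Delta m|\to1$ along them. So the zeros fill $\Omega_{b'}$ for each $b'>b$. Apply Theorem 3.1. □

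Since $b_3=1/(2\sqrt3)$ and $b_4=1/2$, Proposition 3.1 and Corollary 3.2 give the critical dimensions stated in the Introduction.

REMARK. The test functions $hm$ in Proposition 3.1 are built from $\int r^{1-p}m^{-2}dr$, which is typically singular at the zeros of $m$. Blyth's method may use only marginals of priors, and these are entire. The theorem measures how well the first kind of function can be approximated by the second.

### 3.1. Proof of inadmissibility

Put $s=1$ if (3.6) is assumed and $s=2$ otherwise. Then $b<b_D/\sqrt s$, and we can fix
$$0<\eta<D-2-2b\sqrt{sD}.$$
Suppose that $\gamma_G$ is admissible. Average the priors of Lemma 2.1(b) over the orthogonal group. By (3.3), $J=\int(\Delta u-Vu)^2/u$ is convex and invariant, so averaging does not increase it. We obtain spherically symmetric priors of compact support with $u_n(0)=1$ and $J\to0$.

For such a marginal $u=hm$, introduce the entire function
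$$W=z^{p-1}(mu'-m'u)=z^{p-1}m^2h' .$$
It satisfies $W(0)=0$ and
$$W'=z^{p-1}(m\Delta u-u\Delta m),\qquad J=c_p\int_0^\infty\frac{(W')^2}{r^{p-1}m^3h}\,dr. \tag{3.8}$$
At a zero $\zeta$ of $m$ we have $W=-\zeta^{p-1}um'$ and $W'=-\zeta^{p-1}u\Delta m$. Thus, *whatever the approximating prior*, the zeros in (3.5) satisfy
$$|W(\zeta)|\le t^{o(1)}|W'(\zeta)|. \tag{3.9}$$
We shall show that this prevents $h$ from decreasing to zero.

*Choice of scale.* The function $u_n(r)e^{r^2/2}$ is nondecreasing for $r\ge0$. Hence $h_n(1)\ge c$ and $\sup_{[0,1]}h_n\le Ch_n(1)$. Rescale so that $h_n(1)=1$; we still have $J\to0$. By (3.8), $W^2\le C_TJ\sup_{[0,T]}h_n$ on $[0,T]$. Integrating $h_n'$ shows that $h_n\to1$ uniformly on every $[1,T]$.

Each $h_n$ decays faster than any power, so $r^\eta h_n(r)$ attains its maximum over $r\ge1$ at some $R=R_n$. The local convergence forces $R\to\infty$. Divide the prior by $h_n(R)\ge R^{-\eta}$ and drop the index. For large $n$,
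$$h(R)=1,\qquad h(2R)\le2^{-\eta},\qquad h(r)\le C(R/\langle r\rangle)^\eta,\qquad J\le R^\eta. \tag{3.10}$$

*Continuation off the real axis.* For a sufficiently large fixed integer $N$, put
$$\Lambda=R^{p-1}m(R)^2,\qquad f(z)=\Big(\frac zR\Big)^Ne^{-z^2/R^2}\,\frac{W'(z)}\Lambda,\qquad I(y)=\int_{\mathbb R}|f(t+iy)|^2dt.$$
The factor in front of $W'/\Lambda$ absorbs the fixed powers of $\langle t\rangle/R$ arising from (3.1) and (3.10). From (3.8),
$$I(0)\le\frac{CJ}{R^{p-1}m(R)}\le CR^{1-D+\eta}.$$

Let $Y_1=\sqrt{(D/s)\log R}$. At $t+iY_1$, inequality (3.2) and Cauchy's estimates give
$$|u|+|\Delta u|\le R^{o(1)}e^{Y_1^2/2}m(t)(R/\langle t\rangle)^\eta,\qquad |m|+|\Delta m|\le R^{o(1)}e^{Y_1^2/2}m(t).$$
When $s=1$ and $|t|\ge R^{1/2}$, condition (3.6) improves the second bound to $|t|^{o(1)}m(t)$, because $3/\sqrt2>\sqrt D$. The range $|t|\le R^{1/2}$ is negligible for large $N$. In both cases,
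$$I(Y_1)\le R^{1+o(1)}e^{sY_1^2}=R^{1+D+o(1)}.$$

The function $f$ decays rapidly in every horizontal strip and is real on $\mathbb R$. By Plancherel's theorem and Hölder's inequality, $\log I$ is even and convex. With $Y=b\sqrt{\log3R}$, interpolation between $0$ and $Y_1$ yields
$$I(y)\le R^{1-D+\eta+2b\sqrt{sD}+o(1)},\qquad |y|\le Y+1. \tag{3.11}$$

*Use of the zeros.* For integers $j\in[R/2,3R]$, let $S_j$ be the supremum of $|W'|/\Lambda$ over $|\operatorname{Re}z-j|\le1$, $|\operatorname{Im}z|\le Y$. By the mean value inequality, $\sum_jS_j^2$ also satisfies the bound in (3.11).

Join each $t\in[R,2R]$ by a segment to the zero supplied by (3.5). By (3.9),
$$|h'(t)|\le C|W(t)|/\Lambda\le R^{o(1)}\sum_{|j-t|\le R^{o(1)}}S_j .$$
Integrating and applying the Cauchy–Schwarz inequality, we find
$$1-2^{-\eta}\le\int_R^{2R}|h'|\,dt\le R^{1-D/2+b\sqrt{sD}+\eta/2+o(1)}.$$
The exponent is negative for large $R$. This contradiction proves Theorem 3.1(b). □

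### 3.2. Proof of admissibility

Fix $a$ with $b_D<a<b$. We need two lemmas. The first says that absence of zeros already controls the size of $m$.

**LEMMA 3.1.** *For each $b'<b$, $\log|m(t+iy)/m(t)|=o(\log t)$ uniformly on $\Omega_{b'}$.*

PROOF. Fix $b'<b''<b$. For large $t$, the function
$$f_t(\zeta)=\frac1{\log t}\log\frac{m(t+\zeta\sqrt{\log t})}{m(t)},\qquad f_t(0)=0,$$
is holomorphic in $|\zeta|<b''$. By (3.1) and (3.2), its real part is bounded above uniformly in $t$. The family is therefore locally bounded, by the Borel–Carathéodory inequality. On the real diameter $f_t\to0$ by (3.1). Vitali's theorem gives $f_t\to0$ locally uniformly. □

The second lemma is a localized form of Bernstein's approximation of analytic functions by band-limited ones, followed by deconvolution. Write $\partial_v$ for a directional derivative and $A_T=\{T/2\le\|x\|\le2T\}$.

**LEMMA 3.2.** *Fix a positive integer $M$, and put $Y=a\sqrt{\log T}$ and $\omega_T(x)=(1+\operatorname{dist}(x,A_T))^{-M}$. Let $f$ be real, smooth and supported in $A_T$, with*
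$$|\partial_v^jf|\le j!\,Y^{-j}\qquad\text{for }\|v\|=1,\quad 0\le j\le(\log T)^2.$$
*Then $f=\varphi*q+\varrho$ with $q$ real, where, uniformly in $f$ as $T\to\infty$,*
$$|q|\le T^{\max(0,\,D/2-a\sqrt D)+o(1)}\omega_T,\qquad |\varrho|+|\Delta\varrho|\le T^{-a\sqrt D+o(1)}\omega_T .$$

PROOF. Take a real even $\psi\in C_c^\infty((-1,1)^p)$ with $\sum_{n\in\mathbb Z^p}\psi(\nu-n)=1$. Put $k=\sqrt{D\log T}$ and define
$$\hat q(\nu)=e^{\|\nu\|^2/2}\hat f(\nu)\sum_{\|n\|\le k}\psi(\nu-n).$$
A Fourier multiplier $\sigma$ supported in $n+(-1,1)^p$ has kernel at most $C\|\sigma\|_{C^{M+p+1}}\langle x\rangle^{-M-p-1}$. It therefore maps $f$ to a function bounded by $C\|\sigma\|_{C^{M+p+1}}\omega_T$.

If $\|n\|\ge\sqrt p+1$, we may instead apply $\sigma(\nu)(iv\cdot\nu)^{-j}$ to $\partial_v^jf$, with $v=n/\|n\|$. This multiplies the bound by at most
$$C(1+j)^{M+p+1}\,j!\,\big(Y(\|n\|-\sqrt p)\big)^{-j}. \tag{3.12}$$

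For $\|n\|\le k$ choose $j=\lfloor Y(\|n\|-\sqrt p)\rfloor$, or $j=0$ when $\|n\|<\sqrt p+1$. By Stirling's formula, the $n$th term of $q$ is at most $T^{o(1)}\exp\{\|n\|^2/2-Y\|n\|\}\,\omega_T$. The exponent is convex in $\|n\|\in[0,k]$ and there are $T^{o(1)}$ terms. This proves the first bound.

The remainder $\varrho$ is the sum of the pieces of $f$ with $\|n\|>k$. For all of them choose $j=\lfloor Y(k-\sqrt p)\rfloor$. Then (3.12) is at most
$$T^{-a\sqrt D+o(1)}\Big(\frac{k-\sqrt p}{\|n\|-\sqrt p}\Big)^j .$$
Summing over $n$, with an additional factor $C\|n\|^2$ for the Laplacian, proves the second bound. □

We now construct the Blyth sequence. All constants and all $o(1)$ terms in $T$ below are uniform in a large parameter $R$.

*The target marginal.* For a sufficiently large fixed integer $N$, let
$$h(r)=c_R\int_r^\infty\frac{(t/R)^N}{(1+t/R)^{2N}}\,\frac{dt}{t^{p-1}m(t)^2},\qquad \tau(r)=\min(1,\langle r\rangle/R),$$
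where $c_R$ makes $h(0)=1$. From (3.1) and the definition of $\mathcal A$,
$$h\asymp(1+r/R)^{2+p-2D-N},\qquad \langle r\rangle|h'|+\langle r\rangle^2|\mathcal Ah|\le C\tau h. \tag{3.13}$$
Also $h=1+O(1/R)$ in $C^2$ on bounded sets. Each of the weights $\rho=h,\tau,m,\langle\cdot\rangle^{\pm1}$ satisfies
$$\rho(x')\le C\rho(x)\langle x-x'\rangle^C. \tag{3.14}$$
Consequently
$$|h(x')-h(x)|\le C\langle x\rangle^{-1}\tau(x)h(x)\langle x-x'\rangle^C. \tag{3.15}$$
We seek a prior whose marginal is close to $hm$.

*A first approximation.* Let $\psi_0$ be a real even Schwartz function with integral 1 and Fourier transform supported in the unit ball. Put $\tilde h=h*\psi_0$. By (3.15), $\tilde h=h(1+O(1/R))$ uniformly. Let
$$f=hm-\varphi*(\tilde hG).$$
On bounded sets, $f=O(1/R)$ in $C^2$. We claim that for large $T$, the function $f$ is holomorphic and satisfies
$$|f(x)|\le T^{-1+o(1)}(\tau hm)(T)\quad\text{on}\quad T/4\le\|\operatorname{Re}x\|\le4T,\ \ \|\operatorname{Im}x\|\le a\sqrt{\log T}. \tag{3.16}$$

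On this set the complex radius $(x\cdot x)^{1/2}$ has real part $\|\operatorname{Re}x\|+o(1)$, and its imaginary part is at most $\|\operatorname{Im}x\|+o(1)$ in modulus. Lemma 3.1 gives $|m|=T^{o(1)}m(T)$ there and on a neighborhood of any fixed width. Continuing the formula for $h'$, we get
$$|h(x)-h(\operatorname{Re}x)|\le T^{-1+o(1)}(\tau h)(T).$$
Next, $\varphi*(\tilde hG)(x)=\int K(x,x')h(x')\,dx'$, where
$$\begin{aligned}K(x,x')&=\int\varphi(x-\theta)\psi_0(\theta-x')\,G(d\theta)\\&=(2\pi)^{-p}\int\hat\psi_0(\nu)\,e^{i\nu\cdot(x-x')-\|\nu\|^2/2}\,m(x+i\nu)\,d\nu .\end{aligned}$$
The first expression shows that $\int K(x,x')\,dx'=m(x)$. In the second, integration by parts and $e^{\|\operatorname{Im}x\|}=T^{o(1)}$ give
$$|K(x,x')|\le T^{o(1)}m(T)\langle\operatorname{Re}x-x'\rangle^{-M}$$
for every fixed $M$. By (3.15), $\varphi*(\tilde hG)(x)$ differs from $h(\operatorname{Re}x)m(x)$ by at most $T^{-1+o(1)}(\tau hm)(T)$. This proves (3.16).

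*Correction of the prior.* Take a dyadic partition of unity
$$1=\chi_0(x)+\sum_{T=2^l\ge T_0}\chi(x/T),$$
with $T_0$ large, $\chi_0$ compactly supported and $\chi$ supported in $A_1$. Choose it of Gevrey class two, so that $|\partial_v^i\chi|\le C^{i+1}(i!)^2$. With $Y=a\sqrt{\log T}$, Cauchy's estimates and Leibniz's rule give
$$\big|\partial_v^j\big(\chi(x/T)f\big)\big|\le T^{-1+o(1)}(\tau hm)(T)\;j!\,Y^{-j}\sum_{i\le j}i!\,(CY/T)^i .$$
The last sum is at most 2 for $j\le(\log T)^2$. So Lemma 3.2 applies to each piece after scaling.

Fix $0<\varepsilon<\min(1,\;1+a\sqrt D-D/2)$, which is possible precisely because $a>b_D$. Sum the decompositions over $T$, taking $M$ large and using (3.14). Include $\chi_0f$ in the remainder. We obtain $f=\varphi*q+\varrho$ with
$$|q|\le C\langle x\rangle^{-\varepsilon}\tau hm,\qquad |\varrho|+|\Delta\varrho|\le C\langle x\rangle^{-D/2-\varepsilon}\tau hm. \tag{3.17}$$
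Now $\langle x\rangle^{-\varepsilon}\tau\le R^{-\varepsilon}$ and $G\ge c\,m\,d\theta$. Hence
$$F_R=\tilde hG+q\,d\theta$$
is a finite positive measure for large $R$. Its marginal is $u_R=hm-\varrho=hm(1+O(R^{-\varepsilon}))$.

*Conclusion.* Put $e_R=(\Delta u_R-Vu_R)/m$. By (3.3), (3.13) and (3.17),
$$|e_R|\le C\tau h\big(\langle x\rangle^{-2}+\langle x\rangle^{-D/2-\varepsilon}\big),\qquad \int\frac{e_R^2}{h}\,m\,dx\le C(R^{D-4}+1)\le C .$$
Thus $J(F_R)$ is bounded. Since $h\le1$, the functions $e_R$ are bounded in $L^2(m)$. They tend to zero pointwise, and therefore weakly.

Suppose that $Q_\theta(w)\le0$ for all $\theta$. As $u_R\to m$, inequality (2.1) and Fatou's lemma give $w\in L^2(m)$. Applying (2.1) once more,
$$\int w^2m\,dx\le\liminf_{R\to\infty}\Big(-\int w\,e_R\,m\,dx\Big)=0.$$
So $w=0$ a.e., and Theorem 3.1(a) is proved. □

## 4. Concluding remarks

Among spherically symmetric priors satisfying (3.1), the order of the marginal decides admissibility for the loss of $X$ exactly when $D\le2$ or $D>4$. For every $D$ in between, Corollary 3.2 gives both admissible and inadmissible examples.

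Theorem 3.1 is not a complete classification. It leaves open the boundary $b=b_D$, sparse or degenerate zeros, and the range $b_D/\sqrt2\le b<b_D$ when (3.6) fails. The inadmissibility proof does not exhibit a dominating estimator, and Proposition 3.1 shows that none can be obtained from (3.4).

Section 3 makes no claim about the loss of the posterior mean, for which $\mathcal A$ is replaced by $\Delta$. The polydisc correspondence in Lele (1993) suggests that her admissibility result for two Poisson means under normalized loss is similarly sensitive to the prior, but we have not proved this.
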